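\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Event-Triggered Extended State Observer Based Control of Nonlinear Vehicle Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Liu, Li and Gu for third-order nonlinear vehicle platoons under dynamic surface control with an event-triggered extended state observer (ESO). As in their work, the leader has bounded input and velocity, the disturbances and their derivatives are bounded, the model parameters lie in known intervals, and the initial errors lie in a prescribed ball. First, the ESO is rewritten as a third low-pass filter. Then one sign check keeps the three filtering errors in a box, and one energy inequality gives string stability and closed-loop stability. The same estimates exclude Zeno behavior. The conditions on the controller gains and filter parameters are the original ones. Our condition on the ESO is implied by the tuning used in the original proof, once a factor dropped from one of its constants is restored.
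\end{abstract}

\noindent\textit{Key words:} Platoon control; Event-triggered extended state observer; Dynamic surface control; String stability; Invariant set

\section{Introduction}

A platoon controller has to keep the gaps between vehicles near their set values despite uncertain dynamics and maneuvers of the leader. \citet{liu2022} proposed such a controller that needs only on-board measurements. It combines the dynamic surface control of \citet{swaroop2000} with an extended state observer (ESO) \citep{han2009} whose input is refreshed only at triggering instants. Event-triggered ESOs had been studied earlier by \citet{huang2018}. The main theorem of \citet{liu2022} gives explicit parameter ranges for string stability, closed-loop stability and the absence of Zeno behavior.

The original proof, which is the only one we know, uses two Lyapunov functions. The first contains three dynamic surfaces and two filtering errors. The second belongs to a separate lemma on the ESO. That lemma requires a bound on the derivative of the unmodeled dynamics, and this derivative itself contains the observer gain. The resulting feedback has to be dominated, which restricts the nominal input gain. Moreover, each of the two Lyapunov estimates uses the conclusion of the other.

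Other analyses of dynamic surface control separate the filters from the surfaces. \citet{pan2015} do so by singular perturbations. \citet{rayguru2015} use contraction theory and put a disturbance observer together with the filters in one fast subsystem. Their work is the closest to ours in method, but it has a known input gain and no triggering, and it does not give the parameter ranges needed here. It is also known that a gain mismatch rescales the bandwidth of a first-order disturbance observer \citep{sariyildiz2015}. We borrow both ideas. We also use the skew-symmetric form of backstepping errors \citep{krstic1995} and the classical boundary test for invariance \citep{blanchini1999}. No theorem from these works is invoked.

In this paper, we place the gain mismatch in the time constant of the ESO. The observation error then obeys the same scalar equation as the two filtering errors, and the three are bounded together by checking a sign on the faces of a box. This removes the Lyapunov analysis of the ESO, the feedback through the observer gain, and the filtering errors from the remaining Lyapunov function. A single differential inequality is integrated. What we retain from the original proof is the computation of the derivatives from which its constants are built, and of the initial errors.

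Section 2 recalls the models and objectives, and Section 3 derives the error dynamics. Section 4 states the results and compares their hypotheses with the original ones. Section 5 concludes. Appendices A and B contain the stability proof. Appendix C specializes it to the original observer constants, which includes repairing an omission in the original bound on the initial observation error.

\section{Problem formulation}

The platoon consists of a virtual leader and $N$ followers. The leader satisfies
\begin{equation}\label{leader}
\dot p_0=v_0,\qquad \dot v_0=a_0,\qquad \tau_0\dot a_0=-a_0+u_0,
\end{equation}
with $\tau_0>0$. For $i=1,\dots,N$, follower $i$ satisfies
\begin{equation}\label{follower}
\begin{gathered}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \dot a_i=f_i+b_iu_i,\\
b_i=\frac1{m_i\tau_i},\qquad
f_i=-\frac{a_i}{\tau_i}-\frac{c_iv_i^2}{m_i\tau_i}-\frac{g\mu_i}{\tau_i}-\frac{2c_iv_ia_i}{m_i}+\sigma_i(t).
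\end{gathered}
\end{equation}
Here $p_i,v_i,a_i,u_i,\sigma_i$ denote position, velocity, acceleration, input and disturbance. The positive constants $m_i,\tau_i,c_i,\mu_i$ denote mass, inertial delay, and the air and rolling resistance coefficients, and $g$ is gravity. For desired gaps $r_i$, put $e_i=p_{i-1}-p_i-r_i$ and $v_{d,i}=v_{i-1}-v_i$.

Fix a safety margin $\delta$ and a precision $\epsilon$ with $0<\epsilon\le\delta<\min_i r_i$. There are two objectives.

\smallskip
\noindent A. \emph{String stability:} for some $\iota\in[0,\delta]$, the condition $\max_i|e_i(0)|\le\iota$ implies $|e_i(t)|\le\delta$ for all $i$ and all $t\ge0$.

\smallskip
\noindent B. \emph{Closed-loop stability:} these solutions also satisfy $\limsup_{t\to\infty}|e_i(t)|\le\epsilon$ for all $i$.

\smallskip
From now on we consider one follower at a time and omit its index $i$. Quantities of its predecessor keep the index $i-1$. All design parameters may differ between followers.

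\section{Distributed control law and its error dynamics}

The control law of \citet{liu2022} has positive parameters $h_1,h_2,k_1,k_2,k_3,\kappa_1,\kappa_2,\hat b,l,M$. The unmodeled dynamics $q=f+(b-\hat b)u$ is estimated by the ESO
\begin{equation}\label{eso}
\hat q=s+la,\qquad \dot s=-ls-l^2a-l\hat b\gamma,\qquad s(0)=0.
\end{equation}
With $\psi=\gamma-u$ and $t_1=0$, the input of the ESO is generated by
\begin{equation}\label{trigger}
\gamma(t)=u(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t>t_k:|u(t_k)-u(t)|\ge M\},
\end{equation}
so that $|\psi|\le M$. The dynamic surfaces are $e$, $z_1=v/h_1-\beta_1$ and $z_2=a/h_2-\beta_2$, where
\begin{equation}\label{filters}
\kappa_j\dot\beta_j=-\eta_j,\qquad \eta_j=\beta_j-\alpha_j,\qquad \eta_j(0)=0,\qquad j=1,2.
\end{equation}
Write $\omega_1=h_1$ and $\omega_2=h_2/h_1$. The virtual and actual controls are
\begin{equation}\label{control}
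\begin{aligned}
\alpha_1&=(v_{i-1}+k_1e)/\omega_1,& \alpha_2&=(\omega_1e-k_2z_1-\eta_1/\kappa_1)/\omega_2,\\
u&=(\nu-\hat q)/\hat b,& \nu&=-h_2(k_3z_2+\omega_2z_1+\eta_2/\kappa_2).
\end{aligned}
\end{equation}
We denote the observation error by $\eta_3=\hat q-q$ and put $y=(e,z_1,z_2)$, with Euclidean norm $\|y\|$. Derivatives at triggering instants are right derivatives.

\medskip
\noindent\textbf{Step 1: The three surfaces.} The definitions give
\begin{equation}\label{va}
\begin{aligned}
v&=v_{i-1}+k_1e+h_1(z_1+\eta_1),\\
a&=h_2(z_2+\eta_2)+h_1(h_1e-k_2z_1-\eta_1/\kappa_1),\\
\dot a&=q+\hat bu=\nu-\eta_3 .
\end{aligned}
\end{equation}
Substituting into $\dot e=v_{i-1}-v$, $\dot z_1=a/h_1+\eta_1/\kappa_1$ and $\dot z_2=\dot a/h_2+\eta_2/\kappa_2$, we get
\begin{equation}\label{y}
\begin{aligned}
\dot e&=-k_1e-\omega_1z_1-\omega_1\eta_1,\\
\dot z_1&=-k_2z_1+\omega_1e+\omega_2z_2+\omega_2\eta_2,\\
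\dot z_2&=-k_3z_2-\omega_2z_1-\eta_3/h_2 .
\end{aligned}
\end{equation}

\noindent\textbf{Step 2: The three filters.} Let $\theta=b/\hat b$ and $F=f+(\theta-1)\nu$. Comparing $\dot a=\nu-\eta_3$ with $\dot a=f+\theta(\nu-\hat q)$, and differentiating \eqref{eso}, we find
\begin{equation}\label{third}
\eta_3=\theta\hat q-F,\qquad \dot{\hat q}=-l(\eta_3+\hat b\psi).
\end{equation}
Thus, up to the sampling error, $\theta\hat q$ is the output of a low-pass filter with input $F$ and time constant $\kappa_3=1/(\theta l)$. By \eqref{filters} and \eqref{third},
\begin{equation}\label{eta}
\dot\eta_j=-\eta_j/\kappa_j-d_j\quad(j=1,2,3),\qquad d_1=\dot\alpha_1,\quad d_2=\dot\alpha_2,\quad d_3=\dot F+bl\psi .
\end{equation}
Unlike $q$, the signal $F$ does not contain $\hat q$. For this reason the observer gain will not appear in the bound on $\dot F$.

\section{Stability analysis of vehicle platoon system}

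The standing assumptions are those of \citet{liu2022}.

\smallskip
\noindent\textbf{A1.} $|u_0(t)|\le\overline u_0$ and $|v_0(t)|\le\overline v_0$ for all $t\ge0$.

\noindent\textbf{A2.} Each disturbance is differentiable, with $|\sigma(t)|\le\overline\sigma_1$ and $|\dot\sigma(t)|\le\overline\sigma_2$ for all $t\ge0$.

\noindent\textbf{A3.} Each of $m,c,\mu,\tau$ lies between known bounds, marked by an underline and an overline.

\smallskip
Let $\underline b=1/(\overline m\,\overline\tau)$, $\overline b=1/(\underline m\,\underline\tau)$ and $\overline c_b=\max\{\overline b-\hat b,\hat b-\underline b\}/\hat b$, so that $|\theta-1|\le\overline c_b$. Starting from $\overline v_0$ and $\overline a_0=\max\{|a_0(0)|,\overline u_0\}$, define
\begin{align*}
\overline v_i&=\overline v_{i-1}+(2h_1+k_1)\delta,\qquad
\overline a_i=(2h_2+h_1k_2+h_1^2+h_1/\kappa_1)\delta,\\
A_1&=\overline a_{i-1}/h_1+(2k_1+k_1^2/h_1)\delta,\\
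A_2&=\Big[\frac{(k_1+k_2)\omega_1+|k_2^2-\omega_1^2|+|\kappa_1^{-2}-\omega_1^2|}{\omega_2}+\frac{A_1}{\kappa_1}+2k_2\Big]\delta .
\end{align*}
Given positive numbers $\xi$ and $\overline e$, put $\rho=3\xi/(2\epsilon^2)$ and
\begin{align*}
L&=1/\underline\tau+2\overline c\,\overline v_i/\underline m,\qquad
\overline\nu=h_2(k_3+\omega_2+1/\kappa_2)\delta,\\
D&=k_3\overline e+h_2\big[\big(h_2+(k_2+k_3)\omega_2+|\omega_2^2-k_3^2|+|\omega_2^2-\kappa_2^{-2}|\big)\delta+A_2/\kappa_2\big],\\
W&=L(\overline\nu+\overline e)+2\overline c\,\overline a_i(\overline v_i/\underline\tau+\overline a_i)/\underline m+\overline\sigma_2+\overline c_bD .
\end{align*}
The design conditions are as follows.

\smallskip
\noindent\textbf{C1.} $v_d(0)^2/h_1^2+(a(0)-k_2v_d(0))^2/h_2^2\le\delta^2$.

\noindent\textbf{C2.} $k_1,k_2\ge\rho+1/2$ and $k_3\ge\rho+\overline e^{\,2}/(2h_2^2\xi)$.

\noindent\textbf{C3.} $1/\kappa_j\ge\rho+\omega_j^2/2+A_j^2/(2\xi)$ for $j=1,2$.

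\noindent\textbf{C4.} $\hat b\,\big(M+W/(\underline b\,l)\big)\le\overline e$.

\smallskip
Conditions C1--C3 are the original conditions, rearranged. The constants $A_1,A_2,\overline e$ are called $\alpha_{3i},\alpha_{4i},\overline e_{1i}$ there. Condition C4 replaces the original observer tuning; see Corollary~\ref{cor}.

The box for the filtering errors has half-widths
\[
\overline\eta_j=\min\{\sqrt\xi/\omega_j,\ \delta/2\}\quad(j=1,2),\qquad \overline\eta_3=\overline e .
\]
On its faces, the damping in \eqref{eta} exceeds the forcing.

\begin{lemma}\label{lem}
Assume A2, A3 and C2--C4. Suppose that at some instant
\[
|v_{i-1}|\le\overline v_{i-1},\qquad |a_{i-1}|\le\overline a_{i-1},\qquad \|y\|\le\delta,\qquad |\eta_j|\le\overline\eta_j\quad(j=1,2,3).
\]
Then at that instant $|v|\le\overline v_i$, $|a|\le\overline a_i$, $|\dot\nu|\le D$, and
\begin{equation}\label{inward}
\kappa_j|d_j|<\overline\eta_j,\qquad j=1,2,3.
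\end{equation}
\end{lemma}

This is an algebraic statement, verified in Appendix A. Appendix B deduces the stability theorem from it.

\begin{theorem}\label{thm}
Consider the platoon \eqref{leader}--\eqref{follower} under the control law \eqref{eso}--\eqref{control}, and assume A1--A3. Let every follower satisfy C1--C4 with $\overline e\ge|\eta_3(0)|$. If $\|y(0)\|\le\delta$ for every follower, then the solution exists for all $t\ge0$, and every follower satisfies
\begin{equation}\label{result}
\|y(t)\|^2\le\epsilon^2+(\delta^2-\epsilon^2)\exp(-2\rho t),
\end{equation}
as well as
\[
|\eta_3(t)|\le\overline e,\qquad t_{k+1}-t_k\ge\frac{\hat bM}{D+l(\overline e+\hat bM)} .
\]
The condition on $y(0)$ holds whenever $\max_i|e_i(0)|\le\iota$, for a constant $\iota\in[0,\delta]$ that is positive if C1 is strict for every follower. In particular, Objectives A and B are met and there is no Zeno behavior.
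\end{theorem}

\citet{liu2022} use the particular value
\begin{equation}\label{ebar}
\overline e=\frac{|a(0)|}{\tau}+\frac{\overline c\,v(0)^2}{\underline m\,\underline\tau}+\frac{g\overline\mu}{\underline\tau}+\overline c_b\hat b|u(0)|+\overline\sigma_1+|\hat q(0)|
\end{equation}
and, in terms of a constant $C$ which they write as $c_{1i}+c_{2i}\overline e_{1i}$, the observer tuning
\begin{equation}\label{tuning}
\max\{\underline b,\overline b/2\}<\hat b\le\overline b,\qquad
l>\frac{C}{(1-\overline c_b)\overline e},\qquad
M=\frac{(1-\overline c_b)l\overline e-C}{(1+\overline c_b)l\hat b}.
\end{equation}
Appendix C recovers their theorem with these choices.

\begin{corollary}[Theorem 1 of \citealp{liu2022}]\label{cor}
Assume A1--A3. Let every follower satisfy C1--C3 with $\overline e$ given by \eqref{ebar}, and \eqref{tuning} with some $C\ge W$. If $\|y(0)\|\le\delta$ for every follower, then \eqref{result} holds for all $t\ge0$, and the times between triggering instants have a positive lower bound. Hence Objectives A and B are met, with the same $\iota$ as in Theorem~\ref{thm}, and there is no Zeno behavior.
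\end{corollary}

\begin{remark}
The hypotheses of Corollary~\ref{cor} correspond to the original ones as follows.
\begin{enumerate}
\item[(i)] The original statement lists only C1--C3. Its proof imposes \eqref{tuning} by applying Lemma 1 of that paper. Remark~\ref{need} shows that some condition on the ESO is indispensable.
\item[(ii)] The constants $c_{1i},c_{2i}$ are computed in the original proof. A factor $h_2$, present in the estimate of $\dot u$ there, is lost from three terms of $c_{1i}$. With this factor restored, $C=W$. For $h_2\le1$ the printed value is covered too. For $h_2>1$ we use the restored value.
\item[(iii)] The condition $\|y(0)\|\le\delta$ is exactly the condition $V_i(0)\le\delta^2/2$ under which the original proof obtains both objectives. That proof also gives $\iota=0$ when C1 is an equality.
\item[(iv)] We read two misprints in the evident way: $\beta_2(0)=\alpha_2(0)$, as used in the original proof, and $|a_0(0)|$ in the definition of $\overline a_0$.
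\end{enumerate}
\end{remark}

\begin{remark}\label{need}
Conditions C1--C3 alone do not suffice. Let $N=1$ and $\sigma=g\mu/\tau$. Start both vehicles at rest with $e(0)=0$, and let the leader travel farther than $\delta$ by time $T$. Then $u(0)=0$, so C1--C3 can be met independently of $\hat b$. Fix $l$ and $M$. While $\gamma=0$, the closed loop depends on $\hat b$ only through $1/\hat b$, and for $1/\hat b=0$ the follower stays at rest. By continuous dependence, for large $\hat b$ no event occurs in $(0,T]$ and $e(T)>\delta$.
\end{remark}

\begin{remark}
Theorem~\ref{thm} allows any $\hat b>0$. Suppose, for example, that $a(0)=v_d(0)=0$. Fix $h_1,h_2,\xi,\hat b$ and $\overline e>|f(0)|$. Then choose the gains $k_j$, followed by $\kappa_1$, $\kappa_2$, $M<\overline e/\hat b$ and $l$, to satisfy C2--C4. Since $\eta_3(0)=-f(0)-(\theta-1)\nu(0)$ and $\nu(0)$ is proportional to $e(0)$, all hypotheses hold for small $|e(0)|$. In general $\eta_3(0)$, like \eqref{ebar}, depends on $k_3$ and $l$. We do not claim that the conditions can be met for every initial state.
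\end{remark}

\section{Conclusion}

We have reproved the platoon stability theorem of \citet{liu2022} under its original conditions on the gains and filters, and for the same initial states. The observer condition includes the original tuning with its constant corrected. Once the ESO is viewed as a third filter, the proof consists of one invariant box and one energy inequality. Input delay and input saturation, which \citet{liu2022} leave open, are not covered by this argument.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem}}

We have $|e|,|z_1|,|z_2|\le\delta$ and $|\eta_1|,|\eta_2|\le\delta/2$. Hence \eqref{control} and \eqref{va} give $|v|\le\overline v_i$, $|a|\le\overline a_i$ and $|\nu|<\overline\nu$.

Let $j\in\{1,2\}$. Since $A_j\ge2k_j\delta>2\rho\delta$ and $2\xi\le4\rho\delta^2/3$,
\[
\rho+\frac{A_j^2}{2\xi}-\frac{2A_j}{\delta}\ge\frac{(A_j-2\rho\delta)(3A_j-2\rho\delta)}{4\rho\delta^2}>0 .
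\]
Also $\omega_j^2/2+A_j^2/(2\xi)\ge\omega_jA_j/\sqrt\xi$. Therefore C3 implies
\begin{equation}\label{kappa}
\frac1{\kappa_j}>\frac{\omega_j^2}{2}+\frac{2A_j}{\delta},\qquad \frac1{\kappa_j}>\frac{\omega_jA_j}{\sqrt\xi},
\end{equation}
and so $\kappa_jA_j<\overline\eta_j$. To obtain \eqref{inward} for $j=1,2$, it remains to show $|d_j|\le A_j$.

\emph{First filter.} By \eqref{control} and \eqref{y}, $d_1=(a_{i-1}-k_1^2e)/h_1-k_1(z_1+\eta_1)$. Thus
\begin{equation}\label{d1}
|d_1|\le A_1-k_1\delta/2 .
\end{equation}

\emph{Second filter.} By \eqref{control}, \eqref{y} and \eqref{eta},
\[
\omega_2d_2=-(k_1+k_2)\omega_1e+(k_2^2-\omega_1^2)z_1-k_2\omega_2(z_2+\eta_2)+\big[(\kappa_1^{-2}-\omega_1^2)\eta_1+d_1/\kappa_1\big].
\]
The first inequality in \eqref{kappa} gives $1/\kappa_1>4k_1>2$. Multiplying that inequality by $1/\kappa_1$, we get
\begin{equation}\label{absorb}
A_1/\kappa_1<(\kappa_1^{-2}-\omega_1^2)\delta/2 .
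\end{equation}
The square bracket is therefore at most $(\kappa_1^{-2}-\omega_1^2)\delta$ in absolute value, and $|d_2|\le A_2$ follows term by term.

\emph{Third filter.} Differentiating $\nu$ and $f$ gives
\begin{align*}
\dot\nu&=k_3\eta_3-h_2\big[h_2e-(k_2+k_3)\omega_2z_1+(\omega_2^2-k_3^2)z_2+(\omega_2^2-\kappa_2^{-2})\eta_2-d_2/\kappa_2\big],\\
\dot f&=-(1/\tau+2cv/m)(\nu-\eta_3)-2ca(v/\tau+a)/m+\dot\sigma .
\end{align*}
Thus $|\dot\nu|\le D$ and $|\dot F|\le|\dot f|+\overline c_bD<W$, where strictness comes from $|\nu|<\overline\nu$. Since $\kappa_3=\hat b/(bl)$, C4 yields $\kappa_3|d_3|<\hat b\,(W/(bl)+M)\le\overline e$. \qed

\section{Proof of Theorem \ref{thm}}

We proceed along the platoon. Assume that the motion of vehicle $i-1$ is defined on $[0,\infty)$, with $a_{i-1}$ continuous, $|v_{i-1}|\le\overline v_{i-1}$ and $|a_{i-1}|\le\overline a_{i-1}$. For the leader this follows from \eqref{leader} and A1.

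Between events, follower $i$ obeys a differential equation that is polynomial in the state $(e,v,a,\beta_1,\beta_2,s)$ and continuous in $t$. As $u$ is continuous and $M>0$, there is a unique solution on a maximal interval $[0,T^*)$. If $T^*$ is finite, then the state is unbounded or the events accumulate at $T^*$.

\emph{Energy inequality.} The couplings between the surfaces in \eqref{y} are skew-symmetric. By Young's inequality and C2,
\begin{align}
\frac{d}{dt}\|y\|^2&=-2(k_1e^2+k_2z_1^2+k_3z_2^2)-2\omega_1e\eta_1+2\omega_2z_1\eta_2-2z_2\eta_3/h_2\nonumber\\
&\le-2\rho\|y\|^2+\omega_1^2\eta_1^2+\omega_2^2\eta_2^2+\xi\eta_3^2/\overline e^{\,2}.\label{energy}
\end{align}
In the box $|\eta_j|\le\overline\eta_j$, $j=1,2,3$, the last three terms add up to at most $3\xi=2\rho\epsilon^2$. Hence \eqref{result} holds, and in particular $\|y\|\le\delta$, as long as the filtering errors have stayed in the box.

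\emph{Invariance of the box.} The filtering errors start in the box. Let $T$ be the supremum of the times $t<T^*$ such that they stay there on $[0,t]$, and suppose $T<T^*$. By continuity, Lemma~\ref{lem} applies at $T$. For every $j$ with $|\eta_j(T)|=\overline\eta_j$, \eqref{eta} and \eqref{inward} show that the right derivative of $|\eta_j|$ at $T$ is at most
\[
-\overline\eta_j/\kappa_j+|d_j|<0 .
\]
So all three bounds persist beyond $T$, a contradiction. Therefore \eqref{result}, the bound $|\eta_3|\le\overline e$ and the conclusions of Lemma~\ref{lem} hold on $[0,T^*)$.

\emph{Events and global existence.} By \eqref{control} and \eqref{third},
\[
\hat b|\dot u|=|\dot\nu+l(\eta_3+\hat b\psi)|\le D+l(\overline e+\hat bM).
\]
Between consecutive events $u$ changes by $M$, which gives the stated bound on $t_{k+1}-t_k$. The signals $y$, $\eta_j$, $v$, $a$ and $F$ are bounded. Hence so are $\beta_1=v/h_1-z_1$, $\beta_2=a/h_2-z_2$ and $s=(F+\eta_3)/\theta-la$. Thus $T^*=\infty$. Since $|v|\le\overline v_i$ and $|a|\le\overline a_i$, the induction passes to the next follower.

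\emph{Initial states.} As $\eta_1(0)=\eta_2(0)=0$, \eqref{va} gives $y(0)=y_i^\circ+e(0)n_i$, where
\[
y_i^\circ=\Big(0,\,-\frac{v_d(0)}{h_1},\,\frac{a(0)-k_2v_d(0)}{h_2}\Big),\qquad
n_i=\Big(1,\,-\frac{k_1}{h_1},\,-\frac{k_1k_2+h_1^2}{h_2}\Big).
\]
Condition C1 says that $\|y_i^\circ\|\le\delta$. So $\iota=\min_i(\delta-\|y_i^\circ\|)/\|n_i\|$ has the required properties. Objectives A and B follow from \eqref{result} and $|e|\le\|y\|$. \qed

\section{Proof of Corollary \ref{cor}}

Under \eqref{tuning} we have $\overline c_b<1$ and $\underline b\ge(1-\overline c_b)\hat b$. Therefore
\[
\hat bM+\frac{\hat bW}{\underline b\,l}\le\frac{(1+\overline c_b)l\hat bM+C}{(1-\overline c_b)l}=\overline e,
\]
which is C4. If $|\eta_3(0)|\le\overline e$, Theorem~\ref{thm} now gives the result.

The original proof takes this last inequality to be automatic. However, \eqref{ebar} omits one term of $f(0)$, and the triangle inequality gives only
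\[
|\eta_3(0)|\le\overline e+E,\qquad E=2c|v(0)a(0)|/m .
\]
We show that a slightly different box accommodates this term. Put $\lambda=k_1\delta/(2A_1)\in(0,1/4]$.

By \eqref{va}, $|v(0)|\le\overline v_i$, so $E\le L|a(0)|$. Also $l|a(0)|=|\hat q(0)|\le\overline e$ and $l\overline e>W\ge L\overline\nu$. Hence $E/\overline e\le\overline e/\overline\nu$. Next, C2, \eqref{kappa}, \eqref{absorb} and the inequality of arithmetic and geometric means give
\begin{gather*}
\overline\nu^{\,2}\ge\frac{4h_2^2\delta^2k_3}{\kappa_2}\ge\frac{2\delta^2\overline e^{\,2}}{\xi\kappa_2},\qquad
k_1\ge\frac{3\xi/\delta^2+1}{2}\ge2\Big(\frac{\xi}{\delta^2}\Big)^{3/4},\\
\frac{\sqrt\xi}{\kappa_2}>\omega_2A_2\ge(\kappa_1^{-2}-\omega_1^2)\delta>\frac{2A_1}{\kappa_1}>\frac{4A_1^2}{\delta}.
\end{gather*}
Consequently
\[
\Big(\frac E{\overline e}\Big)^2\le\frac{\xi\kappa_2}{2\delta^2}\le\frac{\xi^{3/2}}{8\delta A_1^2}\le\frac{\lambda^2}{8}.
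\]
The filtering errors therefore start in the box with half-widths $(1-\lambda)\overline\eta_1$, $\overline\eta_2$ and $(1+\lambda/2)\overline e$.

The inequalities \eqref{inward} hold for this box as well. Indeed, \eqref{d1} reads $|d_1|\le(1-\lambda)A_1$, and the bounds on $v$, $a$, $d_1$ and $d_2$ do not involve $\eta_3$. The bounds on $\dot\nu$ and $\dot F$ are affine in $|\eta_3|$ with nonnegative coefficients, so they grow by a factor of at most $1+\lambda/2$. Finally, in this box the last three terms of \eqref{energy} add up to at most
\[
\xi\big[(1-\lambda)^2+1+(1+\lambda/2)^2\big]=\xi\,(3-\lambda+5\lambda^2/4)<3\xi .
\]
Appendix B thus applies to the new box. It gives \eqref{result}, with the lower bound on $t_{k+1}-t_k$ divided by $1+\lambda/2$. \qed

\end{document}
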